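\documentclass[runningheads]{llncs}
\usepackage{times,amssymb,amsmath}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Egalitarian Welfare with Additive Bads: Ratio $2-1/\mathrm{polylog}$ in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Egalitarian Welfare with Additive Bads}
\institute{}
\maketitle

\begin{abstract}
We study egalitarian welfare when $m$ indivisible bads are divided among $n$ agents with arbitrary additive valuations. This is makespan minimization on unrelated machines. A $2$-approximation has been known since 1990, and the best general ratio, from 2005, is $2-1/n$. We give a randomized algorithm with ratio $2-\Omega(1/\log^{18}(n+m))$ and quasi-polynomial expected running time. A guarantee of this form was known for instances with two cost values. It is the counterpart for bads of the quasi-polynomial polylogarithmic approximation for goods of Chakrabarty, Chuzhoy and Khanna. The proof rounds a lifted linear program to a grid of polylogarithmic fineness, in such a way that the error of this step is recovered when we round from the grid to an allocation.
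\end{abstract}

\section{Introduction}

The egalitarian welfare of an allocation is the valuation of the agent who is worst off. Aleksandrov \cite{aleksandrov} studies this objective both for \emph{goods} and for \emph{bads}, and asks which algorithms for the former model carry over to the latter. For egalitarian welfare, he gives exhaustive search and some tractable special cases. We take up his question for approximation algorithms and arbitrary additive valuations.

With goods, this is the Santa Claus problem. It has a polylogarithmic approximation in quasi-polynomial time \cite{cck}. With bads, we minimize the largest cost of an agent, which is the scheduling problem $R\|C_{\max}$. Here ratio $2$ is classical \cite{lst}, and it has been improved only to $2-1/n$ \cite{sv}. Ratio $\alpha$ for goods is believed to correspond to ratio $2-1/\alpha$ for bads. The implication from bads to goods is a theorem. The converse is known for two-valued instances \cite{blmrs}. So the guarantee for goods has had no counterpart for general bads. We provide one. Let $s=n+m$, and let $\OPT$ be the least possible largest cost.

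\begin{theorem}\label{thm:main}
With additive valuations for bads, a randomized algorithm returns an allocation in which every agent has cost at most
\[
\bigl(2-\Omega(1/\log^{18}s)\bigr)\cdot\OPT .
\]
Its expected running time is $s^{O(\log s)}$ times a polynomial in the input length.
\end{theorem}

The theorem places no restriction on the costs. It does not give a constant below $2$ or polynomial time, and it makes no claim about envy. We have not optimized the exponent.

Standard rounding comes close to ratio $2$ when an agent is almost fully loaded and also holds a tiny fraction of a very costly bad. To keep such a fraction, we must move some load away from her. This creates tiny fractions at other agents, and the small errors made in rounding those can use up the room that was just gained. We avoid this in two ways. First, we move load along flows that keep almost full agents balanced, and we leave all rounding error to one final step. Second, that step produces multiples of a number $a=1/\mathrm{polylog}(s)$. Rounding such a solution to an allocation saves as much as the step can cost.

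\section{Related work}

For bads, the $2$-approximation is due to Lenstra, Shmoys and Tardos, who also show that ratios below $3/2$ are NP-hard \cite{lst}. Shchepin and Vakhania obtain $2-1/n$ \cite{sv}. Constants below $2$ are known for special cases of restricted assignment, where a bad costs the same to all agents who can take it \cite{eks}. For all of restricted assignment they are known as an estimate \cite{svensson} and in quasi-polynomial time \cite{jr}. With unrelated costs, the configuration LP has integrality gap $2$, even if each bad can go to only two agents \cite{vw}. The closest result to ours is by Bamas, Lindermayr, Megow, Rohwedder and Schl\"oter \cite{blmrs}. For costs in $\{u,w,\infty\}$, they obtain $2-1/\mathrm{polylog}(s)$ in quasi-polynomial time and $2-s^{-\epsilon}$ in polynomial time.

For goods, linear programs whose variables are indexed by short histories were introduced in \cite{bcg,cck} and developed further in \cite{bmr,br}. Our program is of this kind. In those works, an agent may keep a small fraction of her optimal bundle. We have no such freedom. An agent with two bads of cost $1/2$ must give up half of her load to accept a bad of cost $1$. Finally, a polynomial-time subpolynomial approximation for goods would give one for Directed Steiner Tree \cite{dst}. By \cite{blmrs}, a polynomial-time version of Theorem~\ref{thm:main} would have the same consequence.

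\section{Preliminaries}

Let $N$ be a set of $n$ agents and $O$ a set of $m$ bads. Agent $i$ has an additive valuation $u_i$, and $c_{io}=-u_i(o)$ is her \emph{cost} for $o$. Maximizing the egalitarian welfare $\min_i u_i(A_i)$ means minimizing the largest cost of a bundle. We give away any bad that is free for some agent, and we may then assume that the input costs are positive integers.

For a target $T$, we divide all costs by $T$ and discard the pairs $(i,o)$ with $c_{io}>1$. An allocation is \emph{feasible} if every agent has cost at most $1$. Feasible allocations lie in the polytope
\[
P=\Bigl\{x\ge 0:\ \sum_i x_{io}=1\ \ \forall o,\quad \sum_o c_{io}x_{io}\le 1\ \ \forall i,\quad \sum_{o:c_{io}>1/2}x_{io}\le 1\ \ \forall i\Bigr\}.
\]
We use the parameters
\[
h=\lceil 20\log_2 s\rceil,\qquad \eps=\frac{1}{10^{10}\,h\lceil\ln s\rceil},\qquad a=\eps^9,\qquad \gamma=10^{-4},\qquad \Delta=10^{-6}\eps^8 .
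\]
Thus $1/\eps$ is an integer and $\Delta\ge 10^4ah\ln s$. We assume that $s$ exceeds a large constant, so that $1/a\le s$. Smaller instances are solved by enumeration.

\section{Algorithms}

We rely on the following known tools.

\begin{itemize}
\item \emph{Shmoys--Tardos rounding} \cite{st}: sort the fractional bundle of each agent by decreasing cost and cut it into groups of mass $1$, the last possibly smaller. A bipartite matching then gives an allocation in which each agent receives at most one bad from each group.
\item \emph{Forest rounding} \cite{lst}: if no component of the fractional support has two cycles, it can be rounded with one extra item per agent.
\item \emph{Dependent rounding} \cite{srinivasan,kmps,cvz}: take unbiased random steps that preserve given linear equations. Steps that move two variables in opposite directions give negative correlation.
\item \emph{Round-or-cut} \cite{cflp}: run the ellipsoid method with an oracle that either rounds the current point or separates it from all integral solutions.
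\end{itemize}

The first tool gains a little when its input lies on a grid.

\begin{lemma}\label{lem:grid}
Let $\bar x$ be a fractional allocation whose entries are multiples of $a$. Let $\theta_i$ satisfy $\sum_{o:c_{io}>\theta_i}\bar x_{io}\le 1$, and let $M_i$ be the largest cost in the support of agent $i$, or $0$ if it is empty. Then Shmoys--Tardos rounding gives agent $i$ cost at most
\[
M_i+\sum_o\min(c_{io},\theta_i)\bar x_{io}-a\min(M_i,\theta_i).
\]
\end{lemma}

\begin{proof}Let $C(t)$ be the mass of her bads of cost above $t$. Among the groups after the first, $\max(\lceil C(t)\rceil-1,0)$ contain such a bad. This number is $0$ for $t\ge\min(M_i,\theta_i)$. For smaller $t$, the mass $C(t)$ is a positive multiple of $a$, so the number is at most $C(t)-a$. Integrating over $t$ bounds the cost from these groups. The first group costs at most $M_i$. \qed
\end{proof}

Our algorithm processes a point $x\in P$ in three steps.

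\begin{itemize}
\item \emph{Reference step}: compute a fractional solution in which every constraint either has room or is almost filled by entries much larger than $a$.
\item \emph{Lifting step}: solve a linear program that describes how agents make room for very costly bads. If it is infeasible, cut off $x$.
\item \emph{Ticket algorithm}: gather these bads into portions of mass $a$, make room for each portion, and round to the grid.
\end{itemize}

\section{Fair division with bads}

\subsection{The network}

Fix $x\in P$. Let $\theta_i=1/2$ if $\sum_{o:c_{io}>0.7}x_{io}>0.9$, and let $\theta_i=0.7$ otherwise. Agent $i$ is \emph{critical} if
\[
\sum_o\min(c_{io},\theta_i)x_{io}>1-\eps^8 .
\]
This sum is at most $0.82$ when $\theta_i=1/2$, so critical agents have $\theta_i=0.7$. An \emph{exit} is a pair $(i,o)$ with $i$ critical and $c_{io}>0.9$. For $\xi\in P$, let $z_i(\xi)$ be its mass on the exits of $i$. Truncation lowers the cost of an exit by more than $0.2$. Hence $z_i(x)\le 5\eps^8$.

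We build a weighted bipartite graph. Its \emph{items} are the bads and one dummy per agent. Its \emph{nodes} are one \emph{slot} and one \emph{bin} per agent. Each pair $(i,o)$ that is not an exit becomes an edge. If $c_{io}>\theta_i$, it joins $o$ to the slot of $i$ and has weight $1$. Otherwise it joins $o$ to the bin of $i$ and has weight $c_{io}$. The dummy of $i$ is joined to her slot with weight $1$ and to her bin with weight $\theta_i$. An exit belongs to its bad and to no node.

An \emph{assignment} is a nonnegative vector on the edges and exits that sums to $1$ at every item. The \emph{load} of a vector $y$ at node $v$ is $\ell_v(y)=\sum_{e\ni v}w_ey_e$, where $w_e$ is the weight of $e$. We extend $\xi\in P$ to an assignment as follows. The mass of a dummy on its bin equals the mass of bads on its slot, and the rest of the dummy goes to the slot. This extension is affine in $\xi$. Slots then have load $1$, and bins have load at most $1$. Moreover:
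\begin{itemize}
\item[(N1)] if $v$ is the bin of a noncritical agent, then $\ell_v(x)\le 1-\eps^8$;
\item[(N2)] if $v$ is the bin of a critical agent $i$, then $\ell_v(\xi)\le 1-0.9z_i(\xi)$ for all $\xi\in P$;
\item[(N3)] under $x$, the dummy of a critical agent has mass at least $0.1$ on her slot.
\end{itemize}

\subsection{The reference step}

We will remove random amounts from some edges, with additive errors of order $\Delta$. So these edges must carry much more than $\Delta$.

\begin{lemma}\label{lem:ref}
In polynomial time we can compute an assignment $r$, a vector $q\ge0$ on the edges with sum at most $1$ at every item, and a set of \emph{tight} nodes, such that:
\begin{itemize}
\item[(a)] $r_e\ge\eps^8/2$ whenever $q_e>0$, and $r_e\le 2x_e$ on every exit;
\item[(b)] $\ell_v(r)\le 1$ for slots, and $\ell_v(r)\le\ell_v(x)+2\eps^{10}$ for bins;
\item[(c)] $\ell_v(q)=1$ for tight slots, and $\ell_v(q)\ge 1-3\eps$ for tight bins;
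\item[(d)] $\ell_v(r)\le 1-\eps^7/2$ for nodes that are not tight.
\end{itemize}
\end{lemma}

\begin{proof}
Along a cycle in the support, we can change the masses so that all item sums and all but one load are preserved. We choose the direction in which that load does not grow, and move until an edge vanishes. Repeating this turns $x$ into an assignment $x'$ whose edge support is a forest. The exits are unchanged and no load has grown. We use only this forest, and root each of its trees. An edge is \emph{heavy} if it is at a slot and $x'_e\ge\eps^8$, or at a bin and $x'_e\ge\eps^4$. Other edges are \emph{light}.

\emph{The vector $q$.} A bin is tight if its heavy edges carry load at least $1-2\eps$. On these edges, let $q_e$ be $x'_e$ rounded down to a multiple of $\eps^5$, so that $q_e\ge(1-\eps)x'_e$. On other bin edges let $q_e=0$. Let $b_j$ be $1$ minus the $q$-mass of item $j$ on bins. It is at least the $x'$-mass of $j$ on slots. On the slot edges, let $q$ be a maximum fractional matching that uses only heavy edges, with capacity $b_j$ at item $j$ and $1$ at each slot. By flow integrality, we take its entries to be multiples of $\eps^5$. A slot is tight if $q$ fills it. This gives (c), and the other slots have $\ell_v(q)\le1-\eps^5$.

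Start at the non-tight slots. Walk from slots to items along heavy edges, and from items to slots along edges with $q_e>0$. Let $S$ and $J$ be the slots and items reached. By maximality, each $j\in J$ has $q$-mass $b_j$ on $S$. A \emph{block} is a component of the graph of heavy edges on $S\cup J$. It is a subtree, so it has a top vertex. It also contains a non-tight slot.

\emph{Making room.} We modify $x'$ in two ways.
\begin{enumerate}
\item At each slot in $S$, replace $x'_e$ by $(1-\eps^2)x'_e+\eps^2q_e$ on all edges, except on a light edge to the parent of the slot.
\item At each non-tight bin, multiply the light edges to its children by $1-\eps^6$.
\end{enumerate}
A slot $v\in S$ now has load at most $1-\eps^2(1-\ell_v(q))$, plus an excess of at most $\eps^{10}$ if it is the top of its block. A non-tight bin has load at most
\[
(1-\eps^6)+\eps^6(1-2\eps+\eps^4)=1-2\eps^7+\eps^{10}.
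\]
The first modification changes the total of an item in $J$ by an amount in $[0,\eps^2]$. Apart from this, an item can lose mass only on a light edge $e$ to its parent. That loss is at most $\eps^2x'_e$ and at most $\eps^{10}$.

\emph{Repair outside blocks.} We proceed from the roots downwards. We maintain that the loss $\lambda$ of an item outside $J$ on its parent edge $e$ satisfies
\begin{equation}\label{eq:loss}
\lambda\le\eps^2x'_e\qquad\text{and}\qquad\lambda\le2\eps^{10}(1-x'_e).
\end{equation}
This holds for the losses above. If $\lambda>0$, the item multiplies its other edges and its exits by $1+u$, where $u=\lambda/(1-x'_e)\le2\eps^{10}$. A child that is a bin, or the top of a block, accepts this increase. Any other child is a slot outside $S$, attached by an edge $f$. It multiplies the edges to its own children by $1-u'$, where $u'=ux'_f/(1-x'_f)$. Its load stays at most $1$. Since $x'_e+x'_f\le1$, we have
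\[
u'\le\eps^2\frac{x'_ex'_f}{(1-x'_e)(1-x'_f)}\le\eps^2 .
\]
A child of this slot, attached by an edge $e'$, loses $u'x'_{e'}\le u(1-x'_{e'})$, because $x'_f+x'_{e'}\le1$. So (\ref{eq:loss}) is maintained.

\emph{Repair inside blocks.} A block can have a defect only at its top. There we have an item that lacks at most $2\eps^{10}$, or a slot with excess at most $3\eps^{10}$. We transfer this amount to a non-tight slot of the block, by alternately raising and lowering the edges of the path between them. Non-tight slots end with load at most $1-\eps^7+3\eps^{10}$.

Finally, we scale down the items whose total exceeds $1$, by a factor of at most $1+\eps^2$. Call the result $r$. Every heavy edge keeps half of its mass. A bin gains load only through its parent edge, and gains at most $2\eps^{10}$. This proves (a), (b) and (d). \qed
\end{proof}

\subsection{The lifting step}

\begin{definition}[move]
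A \emph{move} $f$ consists of nonnegative \emph{additions} $f^+_e$ on edges and exits, \emph{removals} $f^-_e$ on edges with $q_e>0$, \emph{levels} $f^\circ_i$ for critical agents, and \emph{absorptions} $f^*_v$ at nodes. Additions and removals have the same sum at every item, $f^*_v=0$ at tight slots, and
\[
\ell_v(f^+-f^-)=\begin{cases}f^*_v-0.88f^\circ_i&\text{if $v$ is tight and is the bin of a critical agent $i$,}\\ f^*_v&\text{otherwise.}\end{cases}
\]
The \emph{footprint} $\chi(f)$ is the vector of all removals, levels and absorptions, where absorptions at tight bins are divided by $3\eps$.
\end{definition}

Moves form a polyhedral cone, and $\chi$ is linear. Inequalities between footprints are meant coordinatewise. We write $\mathbf 1_i$ for the unit vector of agent $i$.

\begin{lemma}\label{lem:moves}
Let $\sigma$ be a feasible allocation, viewed as an assignment, and let $U$ be the set of agents who use an exit in $\sigma$. There are moves $g^i$, $i\in U$, with level vectors $\mathbf 1_i$, whose sum $g$ satisfies $g^+\le\sigma$ and $\chi(g)\le1$.
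\end{lemma}

\begin{proof}
For a node $v$, let
\[
I_v=\sum_{e\ni v:\,\sigma_e=1}w_e(1-q_e),\qquad R_v=\sum_{e\ni v:\,\sigma_e=0}w_eq_e .
\]
Then $I_v-R_v=\ell_v(\sigma)-\ell_v(q)$. This is $0$ at tight slots and at most $3\eps$ at tight bins. By (N2), it is at most $-0.88$ at tight bins of agents in $U$.

Take numbers $t_v\in[0,1]$ for the tight nodes. Remove $t_vq_e$ from every edge $e\ni v$ with $\sigma_e=0$, and add this amount to the edge or exit that the same item uses in $\sigma$. An exit receives at most $1$, and an edge $e$ receives at most $1-q_e$. So the load $J_v(t)$ added to a node $v$ is at most $I_v$. It is a monotone linear function of $t$.

Let $\beta_v=1$ if $I_v\le R_v$, and $\beta_v=R_v/I_v$ otherwise. For $i\in U$, consider the following equations at the tight nodes:
\[
t_vR_v=\beta_vJ_v(t)+0.88\cdot[\,v\text{ is the bin of }i\,].
\]
If $R_v=0$, the right side vanishes and we put $t_v=0$. Suppose first that we include the constant terms of all $i\in U$ together. Then the right side is at most $R_v$ for all $t\le1$. So iteration from $t=0$ increases to a solution bounded by $1$. By linearity, the iterations for the single agents converge to solutions $t^i$ with $\sum_it^i\le1$.

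Let $g^i$ have the additions and removals given by $t^i$. Its absorption is $(1-\beta_v)J_v(t^i)$ at a tight node, and $J_v(t^i)$ elsewhere. The total absorption is thus at most $\max(I_v-R_v,0)$ at a tight node, and at most $1$ elsewhere. \qed
\end{proof}

A move may add mass to further exits, whose agents must then make room as well. A \emph{history} $H$ is a sequence of between $1$ and $h$ exits. Let $i(H)$ be the agent of its last exit, and write $H'\succeq H$ if $H$ is a prefix of $H'$. For $\xi\in P$, the program $\mathrm{LP}(\xi)$ asks for a move $g$, weights $p(H)\ge0$, and moves $f_H$ for $|H|<h$, such that
\begin{align}
&g^+\le\xi,\qquad g^\circ_i=z_i(\xi),\qquad p(e)=\xi_e-0.9g^+_e\ \text{ for all exits }e,\label{lp1}\\
&f^\circ_H=0.85\,p(H)\mathbf 1_{i(H)},\qquad p(He)=(f^+_H)_e\le p(H)\ \text{ for all exits }e,\label{lp2}\\
&\textstyle\sum_H\chi(f_H)\le0.85\,\chi(g),\label{lp3}\\
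&\textstyle\sum_{H'\succeq H}\chi(f_{H'})\le6\,p(H)\ \text{ for all }H,\label{lp4}\\
&\textstyle\sum_{|H|=h}p(H)\le0.85^{h-1}n.\label{lp5}
\end{align}
It has size $s^{O(h)}$, and $\xi$ enters only its right-hand sides, affinely.

\begin{lemma}\label{lem:valid}
$\mathrm{LP}(\sigma)$ is feasible for every feasible allocation $\sigma$.
\end{lemma}

\begin{proof}
Take $g$ and $g^i$ from Lemma~\ref{lem:moves}. Define $p(e)$ by (\ref{lp1}). Recursively, let $f_H=0.85\,p(H)g^{i(H)}$ and $p(He)=(f_H^+)_e$. Only exits used by $\sigma$ occur in histories of positive weight, and histories of weight $0$ get the zero move. Then (\ref{lp1}) and (\ref{lp2}) hold.

Each $k\in U$ uses one exit. Let $A_{ki}$ be the addition of $g^i$ on it. Since $g^+\le\sigma$, we have $A\mathbf 1\le\mathbf 1$. Group the histories of length $t+1$ by their last agent. Their weights form the vector $(0.85A)^t\pi$, where $\pi=\mathbf 1-0.9A\mathbf 1$. Its entries are at most $0.85^t$, which gives (\ref{lp5}). From $\pi+0.85A\mathbf 1\le\mathbf 1$, induction on partial sums gives $\sum_t(0.85A)^t\pi\le\mathbf 1$, and hence (\ref{lp3}). Likewise, the extensions of $H$ by $t$ exits have weight at most $0.85^tp(H)$ per last agent. So the left side of (\ref{lp4}) is at most $\sum_{t\ge0}0.85^{t+1}p(H)\chi(g)\le6p(H)$. \qed
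\end{proof}

\subsection{The ticket algorithm}

Suppose that $\mathrm{LP}(x)$ is feasible, and fix a solution. Let
\[
y=x-0.9(g^+-g^-),\qquad X^0=(1-\gamma)y+\gamma r .
\]
By (\ref{lp1}), we have $y\ge0.1x+0.9g^-$. So $y$ and $X^0$ are assignments. On an exit, $y_e=p(e)$, and Lemma~\ref{lem:ref}(a) gives
\begin{equation}\label{eq:start}
X^0_e\le(1+20\gamma)p(e)=1.002\,p(e).
\end{equation}

The algorithm changes a vector $X$, initially $X^0$. The mass on each exit is divided into \emph{tickets}. A ticket has a mass in $[0,a]$ and a history that ends in its exit. Initially, we divide each exit $e$ into $\lceil X_e^0/a\rceil$ tickets with history $e$. An edge or ticket is \emph{floating} if its mass is not a multiple of $a$. The \emph{components} are those of the graph of floating edges, and a floating ticket belongs to the component of its bad. We apply the following two steps for as long as possible, giving priority to the first.

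\begin{itemize}
\item \emph{Fire.} Take an unfired ticket of mass $a$, with history $H$. If $|H|=h$, abort. Otherwise mark it as fired, and add the move $af_H/p(H)$ to $X$. The fired ticket keeps its mass. A positive addition on an exit $e$ becomes a new ticket with history $He$. Its mass is $ap(He)/p(H)\le a$.
\item \emph{Shift.} Take a component that has two floating tickets, or has more floating variables than vertices. Choose a nonzero direction on its floating variables that preserves all item sums and loads. If there are two tickets, use them and a path between their bads. Signs alternate along the path, so the tickets move in opposite directions. Otherwise a direction exists by counting equations, and it involves at most one ticket. Move forwards or backwards until some moving variable first reaches a multiple of $a$. Choose the probabilities so that the expected change is zero.
\end{itemize}

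A firing creates at most $s^2$ tickets, all with longer histories. So there are $s^{O(h)}$ firings. Every shift reduces the number of floating variables. The algorithm therefore stops after $s^{O(h)}$ steps. For the analysis, we let it continue even if an edge becomes negative.

\begin{lemma}\label{lem:prob}
Let $F$ be the sum of the moves added by firings. With probability at least $1/2$, the algorithm does not abort and, at the end,
\[
\chi(F)\le0.87\,\chi(g)+\Delta,\qquad X_e\ge X^0_e-1.01F^-_e-\Delta\ \text{ for all edges }e.
\]
\end{lemma}

\begin{proof}
Write $a\mu_\tau$ for the mass of ticket $\tau$ and $H_\tau$ for its history. Only histories of positive weight occur. All processes below have a bounded number of steps, so Markov's inequality applies to their final values.

\emph{Aborting.} Consider the sum, over unfired tickets $\tau$, of
\[
\mu_\tau\sum_{H\succeq H_\tau,\,|H|=h}p(H)/p(H_\tau).
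\]
Firing preserves it, and shifting preserves its expectation. By (\ref{lp5}) and (\ref{eq:start}), it is initially at most $1.002\cdot0.85^{h-1}n/a\le0.1$. It is at least $1$ if we abort. So we abort with probability at most $0.1$.

\emph{Footprints.} Fix a coordinate $k$. Let
\[
\phi(H)=\sum_{H'\succeq H}\chi_k(f_{H'})/p(H),
\]
which is at most $6$ by (\ref{lp4}). Put $\lambda=1/(1200h)$. Define $G(H)=1$ if $|H|=h$, and otherwise
\[
G(H)=\exp\Bigl(\frac{\lambda\chi_k(f_H)}{p(H)}\Bigr)\prod_e\Bigl(1+\frac{p(He)}{p(H)}\bigl(G(He)-1\bigr)\Bigr).
\]
We claim that
\[
0\le G(H)-1\le\lambda\phi(H)(1+12\lambda)^{h-|H|}\le1.011\lambda\phi(H).
\]
Indeed, by downward induction, $\ln G(H)\le t:=\lambda\phi(H)(1+12\lambda)^{h-|H|-1}$. Moreover $t\le12\lambda$, so $\exp(t)-1\le t(1+12\lambda)$.

With $F$ denoting the moves added so far, let
\[
\Psi=\exp\bigl(\lambda\chi_k(F)/a\bigr)\prod_{\tau\text{ unfired}}\bigl(1+\mu_\tau(G(H_\tau)-1)\bigr).
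\]
Firing preserves $\Psi$, by the definition of $G$. A shift is unbiased and changes at most two factors. If it changes two, they move in opposite directions. So $\Psi$ is a supermartingale. By (\ref{eq:start}) and (\ref{lp3}), initially
\[
\ln\Psi\le\frac{\lambda}{a}\cdot1.011\cdot1.002\sum_H\chi_k(f_H)\le\frac{\lambda}{a}\cdot0.87\chi_k(g).
\]
Except with probability $s^{-5}$, we thus end with $\chi_k(F)\le0.87\chi_k(g)+6000ah\ln s$. The last term is at most $\Delta$.

\emph{Edges.} Fix an edge $e$ and put $\eta=0.01$. Let $\psi$ agree with $\exp(-\eta t/a)$ at the multiples $t$ of $a$, and be linear in between. Then
\[
\exp(-\eta t/a)\le\psi(t)\le\exp(\eta-\eta t/a).
\]
A shift stays within one linear piece, so it preserves the expectation of $\psi(X_e)$. An addition lowers $\psi(X_e)$. A removal of $d$ multiplies it by at most $\exp(1.01\eta d/a)$, since $|(\ln\psi)'|\le(\exp(\eta)-1)/a$. Hence $\psi(X_e)\exp(-1.01\eta F^-_e/a)$ is a supermartingale. Except with probability $s^{-5}$, we end with
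\[
X_e\ge X^0_e-1.01F^-_e-a-500a\ln s .
\]
A union bound over the $O(s^2)$ coordinates and edges completes the proof. \qed
\end{proof}

From now on, assume the event in Lemma~\ref{lem:prob}. Let $Z_i$ be the total mass of the fired tickets of agent $i$. Let $B_i=\ell_v(X)+\theta_iZ_i$, where $v$ is her bin.

\begin{lemma}\label{lem:loads}
The final vector $X$ is an assignment, and:
\begin{itemize}
\item[(a)] every slot has load at most $1$;
\item[(b)] if $i$ is critical, then $Z_i\le6\eps^8$ and her dummy has mass at least $0.009$ on her slot;
\item[(c)] $B_i\le1.001$ for all $i$, and $B_i\le1-a/25$ if $i$ is noncritical or $Z_i>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Both steps preserve item sums. Lemma~\ref{lem:prob} and $y\ge0.1x+0.9g^-$ give
\[
X_e\ge X^0_e-0.88g^-_e-3\Delta\ge0.1(1-\gamma)x_e+\gamma r_e-3\Delta .
\]
If $q_e>0$, this is positive by Lemma~\ref{lem:ref}(a). Other edges suffer no removals, and a shift never crosses $0$. So $X\ge0$. The same inequality and (N3) give the claim about the dummy. By (\ref{lp2}), we have $F^\circ_i=0.85Z_i$. Hence $0.85Z_i\le0.87z_i(x)+\Delta$, which completes (b).

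We turn to the loads. Let $U_v=1-\eps^8$ for bins of noncritical agents, and $U_v=1$ for other nodes. By (N1), (N2) and $g_i^\circ=z_i(x)$, we have $\ell_v(y)\le U_v-0.9g^*_v$. Shifts do not change loads. Also, $F_v^*\le0.87g_v^*+\Delta_v$, where $\Delta_v$ is $0$ at tight slots, $3\eps\Delta$ at tight bins, and $\Delta$ elsewhere. Therefore
\begin{equation}\label{eq:load}
\ell_v(X)\le(1-\gamma)U_v+\gamma\ell_v(r)+\Delta_v .
\end{equation}
At a tight bin of a critical agent $i$, we may subtract a further $0.88F_i^\circ=0.748Z_i$ from the right side.

We now apply Lemma~\ref{lem:ref}. For a tight slot, (\ref{eq:load}) is at most $1$. For a non-tight node, it is at most $1-\gamma\eps^7/2+\Delta\le1-7\eps^8$. This gives (a), and also (c) for critical agents with non-tight bins. For a noncritical agent,
\[
B_i\le1-\eps^8+2\gamma\eps^{10}+\Delta\le1-a .
\]
Finally, for a critical agent with a tight bin,
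\[
B_i\le1+2\gamma\eps^{10}+3\eps\Delta-0.748Z_i+0.7Z_i\le1+10^{-5}a-0.048Z_i .
\]
Since $Z_i>0$ implies $Z_i\ge a$, this proves (c). \qed
\end{proof}

\subsection{From tickets to an allocation}

No room has been made for the tickets that are still floating. We now discard them.

\begin{lemma}\label{lem:final}
From $X$ we can compute, in polynomial time, an allocation in which every agent has cost at most $2-a/25$.
\end{lemma}

\begin{proof}
No shift applies. So each component is a tree with at most one floating ticket, or has exactly one cycle and no floating ticket. Orient the floating edges so that every vertex has in-degree at most $1$, and bads with a floating ticket have in-degree $0$.

Consider an item with $k\ge1$ floating variables. Their remainders modulo $a$ sum to $ba$, for an integer $b\le k-1$. At least $k-1$ of these variables are outgoing edges. Round all $k$ variables down to multiples of $a$, and raise $b$ outgoing edges by $a$. Doing this at every item gives an assignment $\bar X$ on the grid, whose exits carry only the fired tickets.

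At most one edge is raised at each node, and it ends less than $a$ above its value in $X$. The load of a slot is now a multiple of $a$ below $1+a$, so it is at most $1$. The load of the bin of agent $i$ has grown by at most $\theta_ia$.

Let $\bar x$ be the restriction of $\bar X$ to the bads. By Lemma~\ref{lem:loads}(b) and the bound on slots, agent $i$ holds mass at most $1$ of bads of cost above $\theta_i$, including her exits. The bound on slots also shows that the mass of bads on her slot is at most the mass of her dummy on her bin. Consequently,
\[
\sum_o\min(c_{io},\theta_i)\bar x_{io}\le B_i+\theta_ia .
\]
Apply Lemma~\ref{lem:grid}. If $M_i\le0.9$, agent $i$ has cost at most $0.9+B_i+a\le1.91$. If $M_i>0.9$, she is noncritical or has a fired ticket. In this case $\min(M_i,\theta_i)=\theta_i$, and the gain in Lemma~\ref{lem:grid} cancels the error above. Her cost is at most
\[
1+(B_i+\theta_ia)-\theta_ia\le2-a/25 .
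\]
This proves the lemma. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
For a target $T$, run the ellipsoid method over $P$. At a query point $x\in P$, build the network, apply Lemma~\ref{lem:ref}, and solve $\mathrm{LP}(x)$. If it is feasible, \emph{accept} $T$. Otherwise keep the network, $q$ and the tight nodes fixed. Farkas' lemma gives a linear inequality that $x$ violates and that holds for all $\xi$ with $\mathrm{LP}(\xi)$ feasible. By Lemma~\ref{lem:valid}, it holds for every feasible allocation.

The coefficients of $\mathrm{LP}(\cdot)$ depend on $x$ only through finitely many choices: the thresholds, the critical agents, the tight nodes and the support of $q$. So we can draw all cuts from a finite family whose encoding lengths are $s^{O(h)}$ times a polynomial in the input length. Until it accepts, our procedure is a separation oracle for the intersection of $P$ with all these cuts. The ellipsoid method for rational polyhedra \cite[Chapter~6]{gls} decides emptiness in time polynomial in the dimension and this encoding length. Within the stated time, we therefore either accept $T$ or learn that $\OPT>T$.

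By binary search, we find an accepted integer $T$ with $\OPT>T-1$, and hence $T\le\OPT$. We repeat the ticket algorithm until the event in Lemma~\ref{lem:prob} holds. This takes at most two runs in expectation. We use exact arithmetic, in which each step adds at most quasi-polynomially many bits to a common denominator. Lemma~\ref{lem:final} then gives an allocation with largest cost at most $(2-a/25)T$. Finally, $a=\Theta(1/\log^{18}s)$. \qed
\end{proof}

Randomness is used only after $T$ has been found. This has the following consequence.

\begin{corollary}
With additive valuations for bads, a number $T$ with
\[
T\le\OPT\le\bigl(2-\Omega(1/\log^{18}s)\bigr)T
\]
can be computed in deterministic quasi-polynomial time. So estimating $\OPT$ within this ratio is not NP-hard, unless NP has quasi-polynomial algorithms.
\end{corollary}

\section{Conclusions}

We showed that egalitarian welfare with arbitrary additive bads can be approximated within $2-1/\mathrm{polylog}(n+m)$ in quasi-polynomial time. Up to the exponent of the logarithm, this matches the guarantee of \cite{cck} for goods under the correspondence between ratios $\alpha$ and $2-1/\alpha$.

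Our proof is direct, so it does not provide a general reduction from bads to goods. It also leaves two quantitative questions. The first is whether quasi-polynomial time allows a constant below $2$. Our grid must be fine enough to absorb the deviations in Lemma~\ref{lem:prob}, which rules this out for the present analysis. The second is whether ratio $2-(n+m)^{-\epsilon}$ is attainable in polynomial time for every fixed $\epsilon>0$. Our histories have logarithmic length, because their weight is only known to fall by a constant factor at each step.

\end{document}
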